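# The Sensor Lifetime and Polymatroid Steiner Problems in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target-monitoring lifetime problem asks for a longest schedule of trees connecting a base to sensors that watch all $k$ targets, one target per sensor. For sensors with adjustable transmission power, Calinescu and Zelikovsky reduced it to the Polymatroid Directed Steiner Problem and obtained ratio $O(k^\epsilon)$ in polynomial time. Recent conditional hardness results rule out a polylogarithmic ratio for the latter problem in general digraphs.

We show that for the lifetime problem the answer depends on the dimension. For $n$ sensors in the plane, with arbitrary batteries, visibility sets and nondecreasing transmission power functions, we give a deterministic polynomial-time $O(\log^5k\,\log^2n\,(\log\log n)^2)$-approximation. In three dimensions, even with quadratic power, no deterministic polynomial-time algorithm has ratio $2^{(\log n)^{1/8}}$ unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{7/8})}$.

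The algorithm comes from a more general theorem. The Polymatroid Directed Steiner Problem has a polylogarithmic approximation whenever the cost of entering each vertex is a nondecreasing function, chosen separately for that vertex, of distance in a digraph with a fixed excluded minor. This also covers node-weighted directed and undirected disk graphs.

**Keywords:** wireless sensor networks, network lifetime, directed Steiner trees, polymatroid, tree embeddings, hardness of approximation

## 1 Introduction

We study the sensor network problem from which the polymatroid Steiner problems arose [6]. A base $s$ and a set of sensors are placed in Euclidean space, $n$ points in all. Each sensor sees some of $k$ targets and can watch one of them at a time. An arborescence rooted at $s$ is *feasible* if it contains, for each target, a distinct sensor that sees this target.

Every sensor of the arborescence transmits to its parent. A sensor $v$ with parent $u$ spends $p_v(|uv|)$ energy per unit of time, where $p_v$ is a nonnegative nondecreasing function. An infinite value means that $u$ is out of range. As in [6], reception is not charged. The numbers $p_v(|uv|)$ and the batteries $b_v>0$ are given as rationals.

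**Lifetime problem.** Assign times to feasible arborescences so that no sensor $v$ spends more than $b_v$ and the total time is maximum.

This is a packing linear program. The method of Garg and Könemann [11], applied to wireless networks in [5], solves it approximately by putting prices $y_v$ on the batteries and repeatedly finding a cheap feasible arborescence. That step is an instance of the following problem. Here a rank function is an integer-valued nondecreasing submodular function with $r(\emptyset)=0$, given by an oracle.

**Polymatroid directed Steiner problem (PDSP).** Given arc costs $c:V\times V\to[0,\infty]$, a root $s$ and a rank function $r$ on $V$ with $r(V)=k$, find a cheapest arborescence rooted at $s$ whose vertex set has rank $k$.

Calinescu and Zelikovsky [6], extending [7], gave ratio $O(k^\epsilon)$ for PDSP in polynomial time and a polylogarithmic ratio in quasi-polynomial time. The second bound was improved in [12]. To our knowledge, $O(k^\epsilon)$ has remained the best polynomial-time ratio for the lifetime problem with adjustable power.

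In general digraphs one cannot expect a polylogarithmic ratio. The *Satisfiability Hypothesis* says that 3-SAT with $m$ clauses has no deterministic $2^{O(m^{1-\delta})}$-time algorithm for any $\delta>0$. Under this hypothesis, Hajiaghayi and Yun [13], Belgi and Nutov [3], and concurrent works listed in [3] exclude such a ratio already for Directed Steiner Tree.

For planar digraphs, Friggstad and Mousavi [10] gave an $O(\log k)$-approximation for Directed Steiner Tree. Chekuri et al. [8] turned their recursion into a tree embedding and obtained a polylogarithmic ratio for PDSP. Both results depend on buying a few shortest paths that separate the graph.

A wireless network in the plane is not a planar digraph. It may be complete, and the prices make its costs highly asymmetric. A long hop can pass over a chain of short hops whose sensors cannot afford to reach either end of it. Thus a purchased path need not separate anything. What remains of planarity is only the order in which each sensor ranks its possible parents.

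Call $c$ *$h$-monotone* if there is a digraph $D$ with $V\subseteq V(D)$ and nonnegative arc lengths, whose underlying graph has no $K_h$ minor, such that
$$c(a,b)=\phi_b(\delta(a,b))\qquad\text{for all }a,b\in V.$$
Here $\delta$ is the distance in $D$, and each $\phi_b:[0,\infty]\to[0,\infty]$ is nondecreasing with $\phi_b(0)=0$ and $\phi_b(\infty)=\infty$.

**Monotone PDSP.** Solve PDSP for $h$-monotone costs. Neither $D$, nor $h$, nor the functions $\phi_b$ are given.

We approximate this problem within $O(h^4\log^5k\,\log^2n\,(\log\log n)^2)$ in deterministic polynomial time (Theorem 2). Minor-free digraphs are the case in which every $\phi_b$ is the identity; for planar digraphs the ratio of [8] is better than ours. The costs of the lifetime problem in the plane are 5-monotone, which gives a polylogarithmic ratio for it (Theorem 3). Under the Satisfiability Hypothesis, no such ratio is possible in three dimensions (Theorem 4).

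The algorithm uses the fact that when two connections cross, at least one of them makes the other unnecessary. We cannot control which one. But for two independent random connections the two outcomes are equally likely, so some purchase destroys a noticeable fraction of the connections that remain. Counting those connections shows that polylogarithmically many purchases break the instance into small overlapping parts.

The recursion on size and scale follows [8, 10]. The crossing argument in Lemma 3 is that of Biswal, Lee and Rao [4]; see also Matoušek [17]. The clusters are sparse covers in the sense of [1], grown by Seymour's rule [18]. The lower bound modifies the construction of [3], as explained in Section 4.

Section 2 treats monotone PDSP, and Sections 3 and 4 treat the lifetime problem in two and three dimensions. Logarithms are binary unless written $\ln$, and are taken to be at least 1 in asymptotic bounds.

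## 2 The Monotone Polymatroid Directed Steiner Problem

Throughout this section $c$ is $h$-monotone, $h\ge2$, $n\ge 2$, and all vertices are reachable from $s$. Let $d(a,b)$ be the cost of a cheapest path from $a$ to $b$, and let $d(X,b)=\min_{x\in X}d(x,b)$.

A *pair* is an ordered pair $e=(a,b)$ with $d(a,b)<\infty$. For every pair fix a cheapest path $P(e)$. Loops $(a,a)$ are allowed, and $P(a,a)$ consists of the single free arc $(a,a)$.

We first recall height reduction (see [15]) in the form we need.

**Lemma 1.** *Let $T$ be an arborescence with root $v$, and let $K\subseteq V(T)$ with $|K|<2^l$. There is a set of pairs of total distance at most $l\cdot c(T)$ in which every vertex of $K$ can be reached from $v$ through at most $l$ pairs.*

*Proof.* We use induction on $l$. The case $K=\emptyset$, which includes $l=0$, is trivial. Let $u$ be a lowest vertex whose subtree contains more than half of $K$. Take the pair $(v,u)$, whose distance is at most $c(T)$.

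Apply the lemma with $l-1$ to the following arc-disjoint trees. The first is $T$ without the proper descendants of $u$, with the vertices of $K$ outside the subtree of $u$. The others are the branches rooted at $u$, one for each child, with the vertices of $K$ in the subtree of that child. Each tree receives at most $|K|/2$ vertices. ■

The digraph $D$ appears only in the next two lemmas. Every arc $(u,v)$ of $P(e)$ has finite cost, so we can fix a shortest path from $u$ to $v$ in $D$. The *trace* of $e$ is the set of vertices on these paths. It is connected in the underlying graph of $D$ and contains both ends of $e$.

We say that $e$ *undercuts* $e'=(a',b')$ if some vertex $x$ of $P(e)$ satisfies $d(x,b')\le d(a',b')$.

**Lemma 2.** *If the traces of two pairs meet, then one of the pairs undercuts the other.*

*Proof.* Let $z$ lie on the paths of $D$ fixed for an arc $(u,v)$ of $P(e)$ and an arc $(u',v')$ of $P(e')$. By symmetry assume $\delta(u,z)\le\delta(u',z)$. Then
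$$\delta(u,v')\le\delta(u',z)+\delta(z,v')=\delta(u',v').$$
Since $\phi_{v'}$ is nondecreasing, $c(u,v')\le c(u',v')$. Writing $e'=(a',b')$, we obtain $d(u,b')\le c(u',v')+d(v',b')\le d(a',b')$. ■

A *route* of length $L$ from $a$ to $b$ is a sequence $a=v_0,e_1,v_1,\dots,e_L,v_L=b$ in which each $e_i$ is a pair equal to $(v_{i-1},v_i)$ or $(v_i,v_{i-1})$. Its trace is the union of the traces of its pairs.

**Lemma 3.** *Let $\emptyset\ne W\subseteq V$, and for all $a,b\in W$ let $\mu_{ab}$ be a distribution on routes from $a$ to $b$. Draw a route by choosing $a,b\in W$ uniformly and independently and then sampling from $\mu_{ab}$. The traces of two independent draws meet with probability at least $1/(2h^4)$.*

*Proof.* Let $\Gamma$ be $K_h$ with every edge subdivided twice, and orient its edges arbitrarily. Map the vertices of $\Gamma$ to independent uniform elements of $W$. Then map each edge independently to a route between the images of its ends, sampled from the corresponding $\mu_{ab}$. Two vertex-disjoint edges receive independent draws, and there are fewer than $2h^4$ ways to choose two edges. If the lemma fails, there is therefore an outcome in which vertex-disjoint edges always have disjoint traces.

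In this outcome, let $A_i$ be the union of the traces of the edges at the $i$th original vertex of $K_h$. The sets $A_i$ are connected and pairwise disjoint. The trace of the middle edge between $i$ and $j$ is connected and meets $A_i$ and $A_j$. It avoids every other $A_{i'}$ and every other middle trace. These sets give a $K_h$ minor of $D$, a contradiction. ■

### 2.1 The Algorithm

Until the end of Theorem 1, let $k$ be any integer with $1\le k\le n$. Put
$$l=\lfloor\log k\rfloor+1,\qquad \tau=\max\{1,\lceil\log\log n\rceil\},\qquad L=4l\tau,\qquad q=32h^4L^2\ln(3n).$$
The algorithm does not use $q$.

A subproblem has a set $X\ni s$ of vertices already connected to the root and a set $U$ of vertices under consideration. A pair $(a,b)\in U\times U$ is *alive* if
$$d(a,b)<d(X,b),$$
and *dead* otherwise. A dead pair stays dead as $X$ grows. If $(a,b)$ is alive, then $d(X,b)>0$ and $d(X,a)\ge d(X,b)-d(a,b)>0$. Hence the loops at both of its ends are alive.

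Let $H(U,X)$ be the undirected graph on $U$ whose edges are the alive pairs, each of length one. Let $\nu(a,b)$ be the number of routes of length $L$ from $a$ to $b$ that use only alive pairs, and put
$$\Psi=\sum_{a,b\in U}\ln\bigl(1+\nu(a,b)\bigr).$$

To *buy* a pair $(a,b)$ is to buy a cheapest path from $X$ to $a$ together with $P(a,b)$, and to add their vertices to $X$. This kills every pair that $(a,b)$ undercuts, including $(a,b)$ itself.

> **Input:** $U$ and $X$, with $N=|U|\ge2$
>
> **Output:** the purchased arcs, the enlarged set $X$, and a list of clusters
>
> 1. While some ball of radius $L/2$ in $H(U,X)$ has more than $N/2$ vertices, buy the alive pair whose purchase makes $\Psi$ smallest.
> 2. $Y\leftarrow U$. While $Y\neq\emptyset$:
>    - 2.1 Pick $v\in Y$. For $0\le i\le\tau$, let $Y_i$ be the set of vertices of $Y$ within distance $2li$ of $v$ in $H(U,X)$.
>    - 2.2 Choose $i<\tau$ with $|Y_{i+1}|^2\le N|Y_i|$.
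>    - 2.3 Output the cluster $Y_{i+1}$ and set $Y\leftarrow Y\setminus Y_i$.

**Fig. 1.** Algorithm Separate$(U,X)$.

The procedure in Figure 1 runs in polynomial time. It makes at most $n^2$ purchases. The numbers $\nu(a,b)\le(2n)^L$ are entries of a matrix power, and values of $\Psi$ can be compared through the integers $\prod(1+\nu(a,b))$.

**Lemma 4.** *If $d(X,u)\le\rho$ for all $u\in U$, then the purchases of Step 1 cost at most $2q\rho$ in total.*

*Proof.* An alive pair has $d(a,b)<\rho$, so each purchase costs at most $2\rho$. We bound the number of purchases.

Let $W$ be a ball found in Step 1. It is connected and has at least two vertices, so the loop at each of its vertices is alive. Any two vertices of $W$ are joined by at most $L$ alive pairs. Padding with loops gives $\nu(a,b)\ge1$ for all $a,b\in W$.

Let $\mu_{ab}$ be uniform on these $\nu(a,b)$ routes, and let $\omega,\omega'$ be two independent draws as in Lemma 3. By Lemmas 2 and 3, with probability at least $1/(2h^4)$ some pair of one route undercuts some pair of the other. The two routes are exchangeable. Hence a pair of $\omega$ undercuts a pair of $\omega'$ with probability at least $1/(4h^4)$.

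Now choose one of the $L$ pairs of $\omega$ uniformly at random. By averaging, there is a fixed alive pair $e$ that undercuts a pair of $\omega'$ with probability at least $1/(4h^4L)$. Let $\nu'$ denote the counts after buying $e$. Then
$$\sum_{a,b\in W}\frac{\nu(a,b)-\nu'(a,b)}{\nu(a,b)}\ \ge\ \frac{|W|^2}{4h^4L}\ \ge\ \frac{N^2}{16h^4L}.\tag{1}$$

For $\nu\ge1$ and $0\le\nu'\le\nu$ we have
$$\ln(1+\nu)-\ln(1+\nu')\ge\frac{\nu-\nu'}{1+\nu}\ge\frac{\nu-\nu'}{2\nu}.$$
No count increases, so by (1) buying $e$ lowers $\Psi$ by at least $N^2/(32h^4L)$. The pair chosen by the algorithm does at least as well. Since $0\le\Psi\le N^2L\ln(3n)$, there are at most $q$ purchases. ■

**Lemma 5.** *The index in Step 2.2 always exists. The clusters $C_1,C_2,\dots$ satisfy $|C_i|\le N/2$ and $\sum_i|C_i|^4\le N^4/4$. Every nonempty set whose vertices are pairwise within distance $2l$ in the final graph $H(U,X)$ lies in some cluster.*

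*Proof.* Put $\beta_i=|Y_i|/N$. After Step 1 we have $\beta_\tau\le1/2$, because $2l\tau=L/2$. This also bounds the size of each cluster. If $\beta_{i+1}^2>\beta_i$ for all $i<\tau$, then $\beta_\tau>N^{-2^{-\tau}}\ge1/2$, which is impossible.

The deleted sets $Y_i$ are disjoint, so $\sum_i|C_i|^2\le N^2$. Multiplying by $(N/2)^2$ bounds the sum of fourth powers.

For the last claim, consider the first iteration that deletes a vertex of the given set. At that moment the set is contained in $Y$ and meets $Y_i$. It therefore lies in $Y_{i+1}$. ■

We now build a rooted tree $\mathcal T$. Each node is labeled by a set of arcs and costs as much as those arcs. By a *subtree* of $\mathcal T$ we mean one that contains the root $t_0$, whose label is empty. A subtree *reaches* $s$ and the ends of all arcs in its labels.

For each of the at most $n$ values $B\in\{d(s,v):v\in V\}$, put $\rho_j=2^{j-l}B$ and call
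$$\text{Expand}\bigl(t_0,\{v:d(s,v)\le B\},\{s\},l\bigr),$$
the procedure of Figure 2. In every call, $X$ is the set reached by the path from $t_0$ to $t$, and $d(X,u)\le\rho_j$ for all $u\in U$.

> **Input:** a node $t$, sets $U$ and $X$, and a scale $j$
>
> 1. If $j=0$ or $|U|\le1$, then for each $u\in U$ give $t$ a child labeled by a cheapest path from $X$ to $u$, and return.
> 2. Give $t$ a child $t'$ with an empty label. Call Expand$(t',\{u\in U:d(X,u)\le\rho_{j-1}\},X,j-1)$.
> 3. Run Separate$(U,X)$ on a copy of $X$, obtaining $X'$. Give $t$ a child $t''$ labeled by the purchased arcs. For each cluster $C$, call Expand$(t'',C,X',j)$.

**Fig. 2.** Algorithm Expand$(t,U,X,j)$.

A *plan* on $U$ is a rooted forest $Z$ with $V(Z)\subseteq U$ in which every path from a root has at most $l$ vertices. A root $y$ has price $d(X,y)$, and a vertex $y$ with parent $x$ has price $d(x,y)<\infty$. Let $c_X(Z)$ be the sum of the prices. By the triangle inequality,
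$$d(X,y)\le c_X(Z)\qquad\text{for all }y\in V(Z).\tag{2}$$

**Lemma 6.** *Consider a call Expand$(t,U,X,j)$ with $N=|U|\ge1$, a plan $Z$ on $U$, and a set $K\subseteq V(Z)$. The path from $t_0$ to $t$ can be extended, using nodes created within this call, to a subtree that reaches $K$, at additional cost at most*
$$(1+4q\log N)\,c_X(Z)+|K|\rho_0 .$$

*Proof.* We use induction on the recursion and assume $K\neq\emptyset$. If $j=0$, take the child for each $u\in K$, at cost at most $\rho_0$ each. If $N=1$, the only child costs $c_X(Z)$.

Otherwise there are two cases. If $d(X,y)\le\rho_{j-1}$ for all $y\in V(Z)$, then $Z$ is a plan for the call in Step 2. We take the free node $t'$ and apply induction.

In the remaining case (2) gives $c_X(Z)>\rho_j/2$. We take $t''$, which by Lemma 4 costs at most $4q\,c_X(Z)$. Delete from $Z$ every parent pair $(x,y)$ that is dead with respect to $X'$. The vertex $y$ becomes a root, with price $d(X',y)\le d(x,y)$. The prices of the old roots do not increase either.

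Every tree of the resulting forest consists of alive pairs, so its vertices are pairwise within distance $2l$ in $H(U,X')$. By Lemma 5 we can assign it to one cluster that contains it. This partitions the forest into plans $Z_i$ on the clusters $C_i$, with
$$\sum_i c_{X'}(Z_i)\le c_X(Z).$$
It also partitions $K$. Apply induction to each $Z_i$. Since $\log|C_i|\le\log N-1$, the total cost is at most
$$4q\,c_X(Z)+\bigl(1+4q(\log N-1)\bigr)c_X(Z)+|K|\rho_0,$$
as required. ■

**Theorem 1.** *For $h$-monotone costs and $1\le k\le n$, the tree $\mathcal T$ has $O(kn^5)$ nodes and is built in deterministic polynomial time. It has the following properties.*

(a) *The labels of any subtree contain a path from $s$ to every vertex that the subtree reaches.*

(b) *For every arborescence $T$ rooted at $s$ and every $K\subseteq V(T)$ with $|K|\le k$, some subtree reaches $K$ and costs $O(h^4\log^3k\,\log^2n\,(\log\log n)^2)\cdot c(T)$.*

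*Proof.* A call with $|U|=N$ and scale $j$ creates at most $2^{j+1}N^4$ nodes. This is clear in Step 1. Otherwise, by induction and Lemma 5, the number is at most
$$2+2^jN^4+2^{j+1}N^4/4\le2^{j+1}N^4 .$$
As $2^l\le2k$, the size and running time follow. Property (a) holds because every purchased path starts at a vertex already connected to $s$.

For (b) we may assume $K\not\subseteq\{s\}$. Apply Lemma 1, take a breadth-first tree from $s$ in the resulting set of pairs, keep only the paths to $K$, and delete $s$. This gives a plan $Z$ containing $K\setminus\{s\}$, with $c_{\{s\}}(Z)\le l\cdot c(T)$.

Let $B=\max_{y\in V(Z)}d(s,y)$. Then $Z$ is a plan for the initial call with this value of $B$. By (2), $|K|\rho_0\le B\le c_{\{s\}}(Z)$. Lemma 6 now gives a subtree of cost at most $(2+4q\log n)\,l\cdot c(T)$. ■

To finish we use the following result of Belgi and Nutov [2, Corollary 10]: the rooted Polymatroid Steiner problem in an undirected graph with edge costs has a deterministic polynomial-time $O(\log^2k)$-approximation, where $k$ is the rank. For polynomially bounded $k$, the tree algorithm of [6, Theorem 3] can be used instead, at the price of a larger polylogarithmic factor.

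**Theorem 2.** *PDSP with $h$-monotone costs, $n$ vertices and rank $k$ has a deterministic polynomial-time approximation algorithm with ratio $O(h^4\log^5k\,\log^2n\,(\log\log n)^2)$. The algorithm needs only the costs and the rank oracle.*

*Proof.* An optimal arborescence contains a set $K$ of rank $k$ with $|K|\le\min\{k,n\}$, obtained by adding vertices that increase the rank one at a time. Build $\mathcal T$ with parameter $\min\{k,n\}$, and move the cost of each node to the edge above it.

For a set $A$ of nodes, let $V(A)$ be the set of ends of the arcs in their labels. Put $f(A)=r(V(A)\cup\{s\})-r(\{s\})$. This is a rank function of rank at most $k$.

Run the algorithm of [2] on $\mathcal T$ and $f$. Theorem 1(b) bounds the optimum of this instance. By Theorem 1(a), the labels of the returned subtree contain an arborescence of rank $k$ and no greater cost. ■

## 3 The Lifetime Problem in the Plane

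**Lemma 7.** *Suppose each $v\in V$ has a position in the plane, a real number $\gamma_v$, and a nondecreasing function $\psi_v:\mathbb R\to[0,\infty]$. The costs defined by $c(a,a)=0$ and*
$$c(a,b)=\psi_b(|ab|-\gamma_a)\qquad(a\ne b)$$
*are 5-monotone.*

*Proof.* Draw all segments between the positions. Regard their union as a plane graph, with vertices at the positions and at the crossings. Give every edge both directions and its Euclidean length. Distances between positions in this graph are Euclidean.

Choose $M>\max_v\gamma_v$. Attach each $v$ to its position as a pendant vertex, with an entering arc of length $0$ and a leaving arc of length $M-\gamma_v$. The resulting digraph is planar, so it has no $K_5$ minor. For $a\neq b$ it has $\delta(a,b)=M-\gamma_a+|ab|>0$. Take $\phi_b(x)=\psi_b(x-M)$ for $0<x<\infty$. ■

**Theorem 3.** *For sensors in the plane, with arbitrary batteries, visibility sets and nondecreasing power functions, the lifetime problem has a deterministic polynomial-time $O(\log^5k\,\log^2n\,(\log\log n)^2)$-approximation.*

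*Proof.* We may assume that a feasible arborescence exists. Let $r(A)$ be the largest number of targets that can be matched to distinct sensors of $A$ that see them. This is the rank function of a transversal matroid.

For prices $y_v>0$, put $c(u,v)=y_vp_v(|uv|)$ for $u\ne v$, and give arcs entering $s$ infinite cost. These costs are 5-monotone by Lemma 7. Theorem 2 therefore finds a feasible arborescence within a factor $\alpha$ of the cheapest, where $\alpha$ is the ratio claimed. If some feasible arborescence uses no energy, we find one, and the lifetime is infinite. Otherwise let $\Lambda<\infty$ be the optimal lifetime.

We apply the method of [11], and include the calculation. Write $p_v(T)$ for the power of $v$ in $T$, which is zero if $v\notin T$. Start with $y_v=1/b_v$, and put $\Phi=\sum_vy_vb_v$. While $\Phi<n^2$, repeat the following steps.

1. Find $T$ by Theorem 2.
2. Schedule $T$ for time $t=\min_v b_v/p_v(T)$.
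3. Multiply each $y_v$ by $1+t\,p_v(T)/b_v$.

No iteration more than doubles a price, so $\Phi<2n^2$ throughout. Every iteration doubles some price, so there are $O(n\log n)$ iterations. Since $1+x\ge2^x$ on $[0,1]$, sensor $v$ spends at most $b_v\log(2n^2)$.

Averaging over an optimal schedule shows that the cheapest feasible arborescence costs at most $\Phi/\Lambda$. Thus an iteration multiplies $\Phi$ by at most $1+\alpha t/\Lambda$. Initially $\Phi\le n$, so the total time is at least $(\Lambda/\alpha)\ln n$. Dividing all times by $\log(2n^2)$ gives a valid schedule of length $\Omega(\Lambda/\alpha)$. ■

The numbers $\gamma_a$ in Lemma 7 allow the existence of an arc to depend on both of its ends.

**Corollary 1.** *Let the vertices be points in the plane, with radii $\gamma_v,\gamma'_v\ge0$ and weights $w_v\ge0$. Let $(a,b)$ be an arc exactly when $|ab|\le\gamma_a+\gamma'_b$. Node-weighted PDSP in such digraphs has a deterministic polynomial-time approximation with the ratio of Theorem 3, where $k$ is the rank.*

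*Proof.* Take $\psi_b(x)=w_b$ for $x\le\gamma'_b$, and $\psi_b(x)=\infty$ otherwise. Apply Lemma 7 and Theorem 2. ■

The case $\gamma'=0$ gives transmission graphs, and $\gamma=0$ gives their reversals. The case $\gamma=\gamma'$ includes Node-Weighted Group Steiner Tree in disk graphs with arbitrary radii. On chordal graphs that problem has no polylogarithmic approximation under the Satisfiability Hypothesis [3].

## 4 The Lifetime Problem in Three Dimensions

We first construct hard instances of fractional arborescence packing, and then realize them with sensors. Jain, Mahdian and Salavatipour [16] relate Steiner tree packing to minimization. We give a direct gap construction instead, which applies even to estimating the optimal value.

The parity tests, the records and the charging argument below are due to Belgi and Nutov [3]; a related argument appears in [13]. Their instances have one cheap arborescence when the formula is satisfiable. A packing needs many arborescences, spread according to capacities that we can compute without knowing a satisfying assignment. The same need arises for the domatic number [9]. We meet it by secret-sharing the assignment and masking the records.

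Notation in this section is local. Fix a 3-CNF formula with $m$ clauses, each having three literals with repetition allowed. Put $g=64\lceil m^{1/8}\rceil$.

**Lemma 8.** *One can construct sets $\Omega_1,\dots,\Omega_g$ of size $2^{O(m/g)}$, and efficiently computable maps $F_i:\Omega_i\to\mathbb F_2^{193m}$, with the following properties. If the formula is unsatisfiable, the equation $\sum_iF_i(\omega_i)=0$ has no solution. If it is satisfiable, there is a distribution on solutions under which each $\omega_i$ is uniform on $\Omega_i$.*

*Proof.* Write each clause as an equation $(x+\alpha)(y+\beta)(z+\gamma)=0$ over $\mathbb F_2$. Replace each variable $x$ by a sum $x^1+x^2+x^3+x^4$ of four *shares*, and absorb the constant of each factor into its first summand. The left side expands into 64 terms, one for each triple of superscripts.

Split the clauses evenly into $g/64$ blocks. A *stage* is a block together with a triple. It is responsible for the term with that triple in each clause of its block. Let $\Omega_i$ consist of all assignments to the shares that occur in the terms of stage $i$.

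For each clause, require that its 64 terms, evaluated by their stages, sum to zero. For each share, list the stages that use it and require consecutive ones to agree. These are at most $m+192m$ equations. Each says that a sum of bits, computed separately by the stages, is zero. This defines the maps $F_i$, and any solution yields a satisfying assignment.

Conversely, fix a satisfying assignment and split each variable into shares uniformly and independently. A stage uses at most three of the four superscripts, so all the shares it sees are independent uniform bits. ■

Choose $\kappa=O(\sqrt m)$ with $\binom\kappa2\ge193m$, and regard each $F_i(\omega)$ as a strictly upper triangular $\kappa\times\kappa$ matrix over $\mathbb F_2$. If such a matrix $F$ is nonzero, then $x^\top Fx$ is a nonzero multilinear quadratic that vanishes at $0$. It therefore equals 1 on at least a quarter of the nonzero vectors $x$.

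A *test* is a list $\mathbf x=(x_1,\dots,x_g)$ of nonzero vectors of $\mathbb F_2^\kappa$. An *answer* is a vector $u\in\mathbb F_2^g$. It is *true* for $F$ if $u_j=x_j^\top Fx_j$ for all $j$, and *false* otherwise.

Let $A$ be the set of $g\times g$ arrays with entries in $\mathbb F_2^\kappa$, and let $M=|A|=2^{\kappa g^2}$. Matrices act on arrays entrywise. A *record* is an element $(z,y)$ of $A^2$. Its *label* $\lambda_{\mathbf x,u}(z,y)\in A$ has, in position $(j,j')$, the entry
$$z_{jj'}+\bigl(x_j^\top y_{jj'}+u_j\,z_{jj'}[a_j]\bigr)\,x_j .$$
Here $a_j$ is the first coordinate in which $x_j$ is nonzero, and $[a_j]$ selects that coordinate.

**Lemma 9.** *Fix $F$, a mask $\theta\in A$ and a test $\mathbf x$. For the true answer $u$, the map $z\mapsto\lambda_{\mathbf x,u}(z,Fz+\theta)$ is a bijection of $A$. The images of these maps over all false answers together contain at most $g2^{-g}M$ labels.*

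*Proof.* Consider one entry, in row $j$. The two inputs $w$ and $w+x_j$ both have their outputs in $\{w,w+x_j\}$. These outputs differ by $(1+x_j^\top Fx_j+u_j)x_j$, since the mask cancels. So the map on this entry is a bijection if $u_j$ is correct, and is two-to-one otherwise.

There is only one incorrect value of $u_j$. It confines each of the $g$ entries of row $j$ to a fixed half of $\mathbb F_2^\kappa$. Summing over $j$ gives the bound. ■

We define a digraph $G$ with three kinds of vertices.

- A *prefix* is a sequence $\sigma$ of at most $g$ records. The empty prefix is the root $s$.
- A *choice* of stage $i$ is a triple $(\sigma,\omega,\theta)$ with $|\sigma|=i-1$, $\omega\in\Omega_i$ and $\theta\in A$. It has one entering arc, from $\sigma$. For every $z\in A$ it has an arc to the prefix obtained by appending $(z,F_i(\omega)z+\theta)$ to $\sigma$.
- A *terminal* is a tuple $(\mathbf x,\ell_1,\dots,\ell_g)$ of a test and $g$ labels. It has an arc from the prefix $(\sigma_1,\dots,\sigma_g)$ if there are answers $u^1,\dots,u^g$ with $\sum_iu^i=0$ and $\ell_i=\lambda_{\mathbf x,u^i}(\sigma_i)$ for all $i$.

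The arc entering a choice of stage $i$ has capacity $M^{-i}/|\Omega_i|$. All other arcs have capacity 1. The number $N$ of vertices and the time needed to construct $G$ are
$$2^{O(\kappa g^3+m/g)}=2^{O(m^{7/8})},$$
and $N\ge M\ge2^g$.

A *packing* assigns nonnegative weights, within the capacities, to arborescences rooted at $s$ that contain all terminals. Put $\zeta=g2^{-g}+(3/4)^g$.

**Lemma 10.** *If the formula is satisfiable, $G$ has a packing of total weight 1. Otherwise every packing has weight at most $g\zeta$.*

*Proof.* Suppose the formula is satisfiable. Draw $(\omega_1,\dots,\omega_g)$ from Lemma 8, and draw independent uniform masks $\theta_1,\dots,\theta_g$. At every reached prefix $\sigma$ of length $i-1<g$, take the choice $(\sigma,\omega_i,\theta_i)$ and all its leaving arcs.

For any test, the true answers for $F_1(\omega_1),\dots,F_g(\omega_g)$ sum to zero. By Lemma 9, every terminal therefore has an arc from a reached prefix. Take one such arc for each terminal.

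Fix a choice $(\sigma,\omega,\theta)$ of stage $i$, and condition on $\omega_1,\dots,\omega_g$. Each record of $\sigma$ forces one value of the corresponding mask. So the choice is used with conditional probability $M^{-i}$ if $\omega_i=\omega$, and zero otherwise. Since $\omega_i$ is uniform, the overall probability equals the capacity. This distribution is the required packing.

Now suppose the formula is unsatisfiable, and let $T$ be an arborescence containing all terminals. For each terminal, fix answers that justify its entering arc in $T$. Its root path passes through one choice $(\sigma,\omega,\theta)$ of each stage $i$, and we judge $u^i$ against the matrix $F_i(\omega)$ of that choice. Charge the terminal to the first choice with a false answer, or to the last choice if all answers are true.

Fix a choice of stage $i$ in $T$. Its root path determines the earlier records and matrices. Consider the terminals with a given test whose first false answer occurs here. Their first $i-1$ labels are determined, because the earlier answers are true. By Lemma 9, the $i$th label has at most $g2^{-g}M$ values. The later labels have at most $M^{g-i}$ values. Summing over tests, these terminals form at most a $g2^{-g}M^{1-i}$ fraction of all terminals.

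For a choice of stage $g$, the root path determines all $g$ matrices, and their sum is nonzero. The true answers thus sum to zero for at most a $(3/4)^g$ fraction of the tests. For each such test only the last label can vary. So the terminals charged here with all answers true form at most a $(3/4)^gM^{1-g}$ fraction.

Give the arc entering a choice of stage $i$ the price $M^{1-i}$, and give all other arcs price zero. Every terminal is charged, so $T$ has price at least $1/\zeta$. On the other hand, stage $i$ has $M^{2i-1}|\Omega_i|$ choices. The sum of price times capacity is therefore 1 for each stage, and $g$ in total. Hence a packing has weight at most $g\zeta$. ■

**Theorem 4.** *Consider the lifetime problem in $\mathbb R^3$ with $p_v(x)=x^2$ for all $v$, where each target is seen by one sensor and each sensor sees at most one target. If a deterministic polynomial-time algorithm estimates the optimal lifetime within a factor $2^{(\log n)^{1/8}}$, then 3-SAT with $m$ clauses can be solved in time $2^{O(m^{7/8})}$.*

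*Proof.* Number the vertices of $G$ from 1 to $N$, and put $R=N^2$ and $\varepsilon=N^{-6}$. Each vertex $v$ gets a *wire* $W_v$, a tree formed by the following segments:

- the row $\{(x,Rv,0):R\le x\le RN\}$;
- the column $\{(Rv,y,R):R\le y\le RN\}$;
- the vertical segment from $(Rv,Rv,0)$ to $(Rv,Rv,R)$;
- for each arc $(u,v)$, the vertical segment from $(Ru,Rv,0)$ to $(Ru,Rv,R-1)$.

The tip $(Ru,Rv,R-1)$ is the *gate* of the arc $(u,v)$. Apart from its column, $W_v$ lies in the plane $y=Rv$. It follows that distinct wires are at distance at least 1. The gate of $(u,v)$ is at distance 1 from $W_u$, and at distance at least $R$ from every wire other than $W_u$ and $W_v$.

Put the base at $(Rs,Rs,0)$, and put a sensor at every other point of $(\varepsilon\mathbb Z)^3$ on a wire. The wires have total length at most $3N^2R$, so $n\le4N^{10}$. The battery of a gate is the capacity of its arc. Every other sensor has battery $\varepsilon^2$. For each terminal $v$ create one target, seen only by the sensor at $(Rv,Rv,0)$.

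Suppose the formula is satisfiable, and take an arborescence $T$ of the packing in Lemma 10. For each arc $(u,v)$ of $T$, let the non-gate sensors of $W_v$ relay along the wire to the gate of $(u,v)$. Let this gate transmit to $(Ru,Rv,R)\in W_u$. The non-gate sensors of $W_s$ relay to the base. The other gates are leaves of their wires and stay idle. An active gate uses power 1, and any other active sensor uses power $\varepsilon^2$. The packing thus gives a valid schedule of length 1.

Suppose the formula is unsatisfiable, and take any valid schedule. Call a hop *irregular* if it joins two different wires and does not go from the gate of an arc $(u,v)$ to $W_u$. A non-gate sensor can make irregular hops for total time at most $\varepsilon^2$. A gate can make them for total time at most $R^{-2}$. So the trees containing an irregular hop last at most
$$4N^{10}\varepsilon^2+N^2R^{-2}=5N^{-2}.$$

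In any other tree of the schedule, consider the arcs of $G$ whose gates transmit to another wire. They contain a path from $s$ to every terminal, and hence an arborescence. Each of these gates uses power at least 1. These trees therefore give a packing in $G$, and by Lemma 10 they last at most $g\zeta$.

The lifetime is thus at least 1 in the first case, and at most $g\zeta+5N^{-2}=2^{-\Omega(m^{1/8})}$ in the second. Since $\log n=O(m^{7/8})$, the assumed ratio is $2^{O(m^{7/64})}$. For large $m$ the algorithm distinguishes the two cases, in time $2^{O(m^{7/8})}$. ■

## 5 Conclusion

With adjustable transmission power, the target-monitoring lifetime problem has a polynomial-time polylogarithmic approximation in the plane. Under the Satisfiability Hypothesis it has no deterministic one in three dimensions. The algorithm uses only the order in which each vertex ranks its parents, and works whenever these orders come from distances in a digraph with a fixed excluded minor.

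We have not determined the best exponents. Monotone PDSP contains Group Steiner Tree on trees, so it has no $\log^{2-\epsilon}k$-approximation unless NP has quasi-polynomial Las Vegas algorithms [14]. This leaves a gap to Theorem 2. Our argument also does not cover an energy charge for each received transmission, because such a charge changes the order in which a sensor ranks its parents.

## References

1. B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.
2. A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
3. A. Belgi and Z. Nutov. Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.
4. P. Biswal, J. R. Lee, and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *Journal of the ACM*, 57(3), 2010.
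5. G. Calinescu, S. Kapoor, A. Olshevsky, and A. Zelikovsky. Network lifetime and power assignment in ad-hoc wireless networks. In *ESA*, 2003.
6. G. Calinescu and A. Zelikovsky. The polymatroid Steiner problems. *Journal of Combinatorial Optimization*, 9(3):281–294, 2005.
7. M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33(1):73–91, 1999.
8. C. Chekuri, R. Jain, S. Kulkarni, D. W. Zheng, and W. Zhu. From directed Steiner tree to directed polymatroid Steiner tree in planar graphs. arXiv:2407.01904, 2024.
9. U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1):172–195, 2002.
10. Z. Friggstad and R. Mousavi. An $O(\log k)$-approximation for directed Steiner tree in planar graphs. In *ICALP*, 2023.
11. N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. In *FOCS*, 1998.
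12. R. Ghuge and V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. In *SODA*, 2020.
13. M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.
14. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.
15. C. S. Helvig, G. Robins, and A. Zelikovsky. An improved approximation scheme for the group Steiner problem. *Networks*, 37(1):8–20, 2001.
16. K. Jain, M. Mahdian, and M. R. Salavatipour. Packing Steiner trees. In *SODA*, 2003.
17. J. Matoušek. Near-optimal separators in string graphs. *Combinatorics, Probability and Computing*, 23(1):135–139, 2014.
18. P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2):281–288, 1995.
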